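# A Converse to Double Robustness for Learning Individualized Treatment Rules from Censored Data

Claude

*Autonomous unpublished manuscript*

## Summary

Doubly robust methods learn a treatment rule from censored data when either the survival model or the censoring model is correct. We determine exactly how far this requirement can be weakened, by any method. We allow arbitrary classes of bounded hazards with unspecified baselines, arbitrary classes of rules, and a covariate density that is bounded above and below. Uniformly consistent learning is possible if and only if each covariate value can be assigned a switching time such that the censoring distribution is uniformly estimable before that time, the residual survival distribution is uniformly estimable after it, and the class of rules is totally bounded where the time is positive. The order of the two periods cannot be reversed. Consequently, whenever any method succeeds, so does a version of doubly robust outcome weighted learning. We also show that a single entropy determines the required sample size up to a polynomial, with constants free of the covariate dimension.

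**Keywords**

Censored data; Doubly robust estimator; Individualized treatment rule; Metric entropy; Minimax regret

## 1. Introduction

Choosing a treatment for a patient often means comparing survival times that were only partly observed. When dropout depends on prognosis, the comparison requires an adjustment for covariates, and the available methods differ in what they model. Regression-based methods model survival (Goldberg & Kosorok, 2012). Classification-based methods search directly over a class of rules (Zhao et al., 2012), and can handle dropout by modelling censoring. Zhao et al. (2015) combined the two by using an augmented inverse probability of censoring weighted outcome (van der Laan & Robins, 2003; Rubin & van der Laan, 2007) as a classification weight. Their criterion is unbiased for the value of a rule if either working model is correct. Later work has made the working models more flexible (Cui et al., 2017; Díaz et al., 2018; Sandqvist, 2024). It is also known that the correct model may change with time or with the covariates (Molina et al., 2017; Luedtke et al., 2017; Westling et al., 2024).

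These results give sufficient conditions. They leave open the question that motivates direct learning: how much about survival and censoring must be estimable in order to find a good rule? A rule is a much coarser object than a conditional distribution, so one might hope that some method needs neither distribution. The question concerns uniform consistency, since kernel estimators are consistent at each sufficiently regular distribution without any working model (Dabrowska, 1989), but this does not tell us how large a trial should be.

Robins & Ritov (1997) showed that uniform consistency fails in coarsened data problems when both nuisance functions are unrestricted. Lower bounds for related functionals are available for Hölder classes (Robins et al., 2009) and for neighbourhoods of given estimators (Balakrishnan et al., 2023). For general classes, Cai et al. (2025) characterized identification of treatment effects; in our setting the value is always identified. The closest results come from learning theory without censoring. Metric entropy characterizes learnability of one class under a fixed covariate distribution (Benedek & Itai, 1991). For problems involving two classes, Hu et al. (2022) obtained an entropy characterization when that distribution is known exactly. Hu & Peale (2023) obtained one by a mutual dimension in the worst case over distributions, and observed that learning can be easy when the classes are complex on disjoint sets. None of these results says that a successful decision procedure forces a nuisance function to be estimable.

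We prove such a converse for censored data. If any method learns the best rule uniformly over a model, then follow-up can be divided at a covariate-dependent time, with censoring estimable before that time and survival estimable after it. This holds even if the only aim is to decide which treatment is better on average. The same condition makes the weights of Zhao et al. (2015) asymptotically unbiased, so it is also sufficient. Section 2 describes the learning method, §3 states the results and §4 gives examples. All proofs are in the Appendix.

## 2. Methodology

### 2·1. Value function and minimax regret

Let $X$ denote covariates in a standard Borel space $\mathcal X$, and let the treatment $A\in\{-1,1\}$ be assigned by a fair coin. Scale time so that the study ends at 1. For a survival time $\tilde T$ and a censoring time $C$, put $T=\min(\tilde T,1)$, $Y=\min(T,C)$ and $\Delta=I(T\le C)$. The data are $n$ independent copies of $(X,A,Y,\Delta)$.

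Fix $L\ge1$, $\kappa>1$ and a probability measure $\nu$ on $\mathcal X$. Throughout, $c$ denotes a positive constant that depends only on $L$ and $\kappa$ and may change between occurrences. A hazard is a measurable function $\lambda:[0,1]\times\mathcal X\to[0,L]$. Its survival function and restricted mean are

$$
S_\lambda(t,x)=\exp\Big\{-\int_0^t\lambda(u,x)\,du\Big\},\qquad m_\lambda(x)=\int_0^1S_\lambda(t,x)\,dt .
$$

Given nonempty classes of hazards $\mathcal F$ and $\mathcal G$, the model $\mathcal M(\mathcal F,\mathcal G)$ consists of all distributions with the following two properties. First, $X$ has a density with respect to $\nu$ with values in $[1/\kappa,\kappa]$. Second, given $A=a$ and $X=x$, the times $\tilde T$ and $C$ are independent, with hazards $\lambda_a(\cdot,x)$ and $\mu_a(\cdot,x)$ on $[0,1]$, where $\lambda_1,\lambda_{-1}\in\mathcal F$ and $\mu_1,\mu_{-1}\in\mathcal G$. In particular, $\mathrm{pr}(C\ge1\mid A,X)\ge e^{-L}$.

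A rule is a measurable map $D:\mathcal X\to\{-1,1\}$, and its value is $V(D)=E\{m_{\lambda_{D(X)}}(X)\}$. For a class of rules $\Pi$, the minimax regret is

$$
r_n=\inf_{\hat D}\ \sup_{P\in\mathcal M(\mathcal F,\mathcal G)}E_P\Big\{\sup_{D\in\Pi}V(D)-V(\hat D)\Big\}.
$$

The infimum is over all estimated rules, which may be randomized and need not belong to $\Pi$. We call a model learnable if its minimax regret tends to zero.

### 2·2. Doubly robust learning with a switching time

Fix $(a,x)$ and suppress both from the notation. For working hazards $\tilde\lambda$ and $\tilde\mu$, let $\tilde e(t)=t+\int_t^1S_{\tilde\lambda}(u)\,du/S_{\tilde\lambda}(t)$ be the working value of $E(T\mid T>t)$. With $N_C(t)=(1-\Delta)I(Y\le t)$, the doubly robust weight is

$$
R(Y,\Delta;\tilde\lambda,\tilde\mu)=\frac{\Delta Y}{S_{\tilde\mu}(Y)}+\int_0^1\frac{\tilde e(t)}{S_{\tilde\mu}(t)}\{dN_C(t)-I(Y\ge t)\tilde\mu(t)\,dt\}. \tag{1}
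$$

This is equation (5) of Zhao et al. (2015), with the sign of the augmentation term as in Rubin & van der Laan (2007).

We measure errors through cumulative hazards, so that no smoothness in time is needed. For a bounded function $f$ and an interval $J$, define

$$
\|f\|_J=\sup_{[s,t]\subset J}\Big|\int_s^tf(u)\,du\Big| .
$$

The following lemma is a quantitative form of the time-varying robustness mentioned in §1.

**Lemma 1.** *We have $|R|\le c$ and, for every $s\in[0,1]$,*

$$
|E(R\mid A=a,X=x)-m_{\lambda_a}(x)|\le c\,\big(\|\tilde\mu-\mu_a\|_{[0,s]}+\|\tilde\lambda-\lambda_a\|_{[s,1]}\big).
$$

A switching time is a measurable function $\sigma:\mathcal X\to[0,1]$. The distance $d_\sigma$ between two triples $(\lambda,\mu,D)$ and $(\lambda',\mu',D')$ is

$$
\int\Big[\|\mu-\mu'\|_{[0,\sigma(x)]}+\|\lambda-\lambda'\|_{[\sigma(x),1]}+I\{\sigma(x)>0,\ D(x)\ne D'(x)\}\Big]\,d\nu(x), \tag{2}
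$$

where the hazards are evaluated at $x$. Let $\mathcal N_\sigma(\varepsilon)$ be the least number of sets of $d_\sigma$-diameter at most $\varepsilon$ that cover $\mathcal F\times\mathcal G\times\Pi$. This product is totally bounded under $d_\sigma$ if $\mathcal N_\sigma(\varepsilon)<\infty$ for all $\varepsilon>0$. We define the switching entropy by

$$
H(\varepsilon)=\inf_\sigma\log\mathcal N_\sigma(\varepsilon).
$$

The choice $\sigma=0$ counts only survival models, as in regression-based learning. The choice $\sigma=1$ counts only censoring models and rules, as in inverse weighted classification.

The method takes as input a tolerance $\varepsilon\in(0,1)$ and a finite list of candidates $(\lambda^l,\mu^l,D^l,\sigma^l)$ $(l=1,\dots,N)$. We say that the list contains an $\varepsilon$-net for $\sigma$ if every member of $\mathcal F\times\mathcal G\times\Pi$ is within $d_\sigma$-distance $\varepsilon$ of a listed triple with $\sigma^l=\sigma$. If $H(\varepsilon)$ is finite, such a list exists for some $\sigma$ with $\log N=H(\varepsilon)$. The rule is constructed as follows.

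*Step* 1. Split the sample into halves. On the first half, fit $\hat\lambda_1$ and $\hat\lambda_{-1}$ as described in §2·3.

*Step* 2. On the same half, fit $\hat\mu_1$ and $\hat\mu_{-1}$ in the same way.

*Step* 3. For subjects in the second half, compute $W_i=R\{Y_i,\Delta_i;\hat\lambda_{A_i}(\cdot,X_i),\hat\mu_{A_i}(\cdot,X_i)\}$.

*Step* 4. For each $l$, let $\tilde D^l(x)=D^l(x)$ if $\sigma^l(x)>0$. Otherwise let $\tilde D^l(x)$ maximize $m_{\hat\lambda_a}(x)$ over $a$, with ties resolved in favour of 1.

*Step* 5. Let $\hat D$ minimize $\sum_iW_iI\{A_i\ne D(X_i)\}$ over $D\in\{\tilde D^1,\dots,\tilde D^N\}$.

### 2·3. Working models for the failure and censoring hazards

We need one fitted hazard that is accurate on a candidate's region whenever that candidate is accurate there. To obtain it, we combine the comparison tests of Yatracos (1985) with the updating scheme used for multicalibration by Hébert-Johnson et al. (2018).

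Fix an arm $a$ and a current fit $\tilde\lambda$. For each $l$ and $x$, choose an interval $[s,t]\subset[\sigma^l(x),1]$ that maximizes $|\int_s^t(\lambda^l-\tilde\lambda)(u,x)\,du|$. Taking the lexicographically smallest maximizer makes this choice measurable. Let $h_l(\cdot,x)$ be the indicator of this interval multiplied by the sign of the integral. The score of candidate $l$ is the average, over the first half of the sample, of

$$
2I(A=a)\int_0^1h_l(u,X)\{dN_T(u)-I(Y\ge u)\tilde\lambda(u,X)\,du\}, \tag{3}
$$

where $N_T(u)=\Delta I(Y\le u,\,Y<1)$.

Start with $\tilde\lambda=0$. If some score exceeds $2\varepsilon$, take the first such $l$, replace $\tilde\lambda$ by $\tilde\lambda+\varepsilon h_l$ truncated to $[0,L]$, and recompute the scores. Stop when no score exceeds $2\varepsilon$, or after $k_0=\lceil L^2/\varepsilon^2\rceil$ updates. The result is $\hat\lambda_a$. To obtain $\hat\mu_a$, use $\mu^l$, $[0,\sigma^l(x)]$ and $N_C$ in place of $\lambda^l$, $[\sigma^l(x),1]$ and $N_T$.

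## 3. Theoretical Results

We make two assumptions.

*Assumption* 1. Each of $\mathcal F$ and $\mathcal G$ is closed under multiplication by $I(t\in J)$ for every interval $J\subset[0,1]$, including the empty interval.

*Assumption* 2. The class $\Pi$ contains the two constant rules.

Assumption 1 is a weak form of the statement that the baseline hazards are unspecified. It holds for every class $\{\alpha(t)f(t,x):0\le\alpha\le1,\ f\in\mathcal F_0\}$, whatever the class of hazards $\mathcal F_0$. It therefore covers Cox models with any class of bounded risk scores, as well as nonproportional and unrestricted hazards. Assumption 2 says that giving everyone the same treatment is an option. We assume no smoothness, convexity or finite dimensionality.

**Theorem 1.** *Under Assumptions 1 and 2, the following statements are equivalent.*

(a) *The model $\mathcal M(\mathcal F,\mathcal G)$ is learnable.*

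(b) *There is a switching time $\sigma$ such that $\mathcal F\times\mathcal G\times\Pi$ is totally bounded under $d_\sigma$.*

(c) *There are a switching time $\sigma$ and estimated hazards $\hat\lambda_a,\hat\mu_a$ such that $\Pi$ is totally bounded in $L_1(\nu)$ on $\{\sigma>0\}$ and the error*

$$
\mathcal E_\sigma=\sum_{a=\pm1}\int\big(\|\hat\mu_a-\mu_a\|_{[0,\sigma(x)]}+\|\hat\lambda_a-\lambda_a\|_{[\sigma(x),1]}\big)\,d\nu(x) \tag{4}
$$

*tends to zero in expectation, uniformly over the model.*

(d) *For some deterministic sequence of lists and tolerances, the worst-case expected regret of the method in §2 tends to zero.*

The main assertion is that (a) implies (b) and (c). The switching time depends only on the classes and on $\nu$. In particular, one $\sigma$ serves for every distribution in the model and every level of accuracy.

Theorem 1 follows from two finite-sample bounds.

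**Theorem 2.** *Suppose that the list contains an $\varepsilon$-net for $\sigma$; its other entries may be arbitrary. If $n\ge c\,\varepsilon^{-4}\log(2N)$, then under every distribution in $\mathcal M(\mathcal F,\mathcal G)$, with probability at least $1-\varepsilon$, the method in §2 satisfies*

$$
\mathcal E_\sigma\le c\,\varepsilon,\qquad \sup_{D\in\Pi}V(D)-V(\hat D)\le c\,\varepsilon .
$$

**Theorem 3.** *Under Assumptions 1 and 2, for all $n\ge1$ and $r\in(0,1)$,*

$$
r_n\le r\quad\text{implies}\quad H(c\,r^{1/10})\le c\,n^2r^{-3}.
$$

The proof of Theorem 3 has two parts. The first shows that every class of hazards can be divided into a controlled number of cells, within which the remaining variation is bounded by that of an apparent frailty. By an apparent frailty we mean a random member of the class that, in a sample of the given size, is nearly indistinguishable from a hazard drawn afresh for each subject. The second part shows that if such a frailty affects censoring at one time and failure at a later time, a bounded change in the covariate density can correlate the two. This alters the treatment effect while leaving the distribution of the data almost unchanged. Hence in a learnable model, at most covariate values, the frailty in failure must end before the frailty in censoring begins. The time at which the latter begins is $\sigma(x)$.

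**Corollary 1.** *Suppose that Assumptions 1 and 2 hold for each model below.*

(i) *If some method has worst-case expected regret at most $r\in(0,1)$ with $n$ subjects, then the method in §2, with a suitable list, has worst-case expected regret at most $c\,r^{1/10}$ with $\lceil c\,n^2r^{-4}\rceil$ subjects.*

(ii) *We have $r_n=O(n^{-\gamma})$ for some $\gamma>0$ if and only if $H(\varepsilon)=O(\varepsilon^{-p})$ as $\varepsilon\to0$ for some $p<\infty$.*

(iii) *A finite union of models $\mathcal M(\mathcal F_j,\mathcal G_j)$ is learnable if and only if each of them is learnable.*

(iv) *Suppose that $\mathcal X$ is countable and the restriction on the covariate distribution is removed. The resulting model is learnable if and only if, for each $\varepsilon>0$, $H(\varepsilon)$ is bounded over all finitely supported $\nu$.*

*Remark* 1. The first term in the risk bound of Zhao et al. (2015, Theorem 1) is the largest bias of their criterion over all rules. By Lemma 1 and Theorem 1(c), the working models can be fitted so that this bias vanishes uniformly in every learnable model. The constants in Corollary 1(i) do not involve $\mathcal X$, $\nu$ or the classes. Thus, along a sequence of models of growing dimension, if any method has sample size polynomial in the dimension and the inverse accuracy, so does doubly robust learning.

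*Remark* 2. If (b) holds when $\Pi$ consists of the two constant rules, it holds with the same $\sigma$ for every $\Pi$ that is totally bounded in $L_1(\nu)$. Any model in which one can uniformly choose the treatment that is better on average is therefore a model in which one can learn the best linear rule.

## 4. Examples

### 4·1. The order of censoring and failure

Let $\nu$ be Lebesgue measure on $[0,1]^d$, and let $\Pi$ be the class of linear rules, which is totally bounded in $L_1(\nu)$. Let $\mathcal C$ consist of the Cox hazards $\alpha(t)\exp(\beta^{\mathrm T}x)$ with $0\le\alpha\le1$ and $\|\beta\|_1\le\log L$, and let $\mathcal U$ consist of all hazards. By the Arzelà–Ascoli theorem, $\mathcal C$ is totally bounded under $\int\|\cdot\|_{[0,1]}\,d\nu$. The class $\mathcal U$ is not totally bounded on any product of a nondegenerate time interval and a covariate set of positive measure.

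Classical double robustness concerns the union of $\mathcal M(\mathcal C,\mathcal U)$ and $\mathcal M(\mathcal U,\mathcal C)$, whose switching times are 0 and 1. Corollary 1(iii) shows that this union is learnable. The model $\mathcal M(\mathcal U,\mathcal U)$ has no switching time satisfying (b), in agreement with Robins & Ritov (1997).

Now let $\mathcal H_1$ consist of the hazards that follow a Cox model before time $1/2$ and are unrestricted afterwards. Let $\mathcal H_2$ consist of those that are unrestricted before time $1/2$ and follow a Cox model afterwards. The model $\mathcal M(\mathcal H_2,\mathcal H_1)$ is learnable, with $\sigma=1/2$, although neither class is totally bounded.

The model $\mathcal M(\mathcal H_1,\mathcal H_2)$ is not learnable. Its censoring class forces $\sigma=0$ almost everywhere, whereas its failure class forces $\sigma=1$. It is therefore not enough that one of the two hazards follows a Cox model at every time. This pair also shows that no criterion symmetric in the two classes, such as a mutual dimension, can characterize learnability under censoring.

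### 4·2. Proportional hazards with general risk scores

Let $\mathcal F=\{\alpha(t)f(x):0\le\alpha\le1,\ f\in\mathcal F_0\}$, where $\mathcal F_0$ is any nonempty class of measurable functions with values in $[0,L]$. Define $\mathcal G$ from a class $\mathcal G_0$ in the same way. Then the model is learnable if and only if there is a measurable set $\mathcal X_0$ such that $\mathcal F_0$ is totally bounded in $L_1(\nu)$ on $\mathcal X_0$, while $\mathcal G_0$ and $\Pi$ are totally bounded on its complement.

For sufficiency, take $\sigma=0$ on $\mathcal X_0$ and $\sigma=1$ elsewhere. For necessity, take $\mathcal X_0=\{\sigma<1\}$ and unit baselines in (2), and use

$$
\int_{\mathcal X_0}|f-f'|\,d\nu\le s^{-1}\int(1-\sigma)|f-f'|\,d\nu+L\,\nu(1-s<\sigma<1)\qquad(0<s<1).
$$

Thus the population must split into one group that can be handled by survival regression and another that can be handled by inverse weighted classification.

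### 4·3. The role of the assumptions

Theorem 1 holds for every $\kappa>1$ but fails for $\kappa=1$. Let $X$ be exactly uniform on $[0,1]^2$. Let failure hazards be arbitrary functions of $(t,x_1)$ and censoring hazards arbitrary functions of $(t,x_2)$. Condition (b) fails, yet $T$ and $C$ are independent within arms, so Kaplan–Meier estimators choose between the constant rules with uniformly vanishing regret. By Theorem 1, any fixed multiplicative uncertainty about the covariate density makes this impossible for every method.

Assumption 1 cannot be dropped either. Let the hazards be constant in time and arbitrary in $x\in[0,1]^d$, with failure hazards in $\{1,2\}$ and censoring hazards in $\{1,3\}$. Again (b) fails. However, $\mathrm{pr}(Y>t\mid A,X)=e^{-zt}$ for $t<1$, where $z\in\{2,3,4,5\}$ determines the failure hazard. These four functions are linearly independent. A fixed linear combination of four indicators $I(Y>t_i)$ is therefore conditionally unbiased for the restricted mean, and linear rules can be learned by using it as the weight.

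## 5. Discussion

For the models considered here, double robustness with a switching time is the weakest condition under which treatment rules can be learned uniformly. Other methods may improve rates or computation, but they cannot enlarge the collection of learnable models.

The exponents in Theorems 2 and 3 do not match, so we have determined the sample size only up to a polynomial. The method in §2 searches a list that may be exponentially long, and we make no claim about its computational cost or about convex relaxations of Step 5.

Our models let the failure hazards in the two arms vary separately within a class. Theorem 2 continues to apply under restrictions that link the arms, such as stochastic ordering, but the converse need not. It would be useful to characterize learnability under such restrictions, and for dynamic regimes with time-dependent covariates, where the natural counterpart of $\sigma$ is a stopping time.

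## Appendix

### Proof of Lemma 1

The bound on $|R|$ follows from $S_{\tilde\mu}\ge e^{-L}$ and $0\le\tilde e\le1$. Write $S=S_{\lambda_a}$, $e(t)=E(T\mid T>t)$ and $q=S_{\mu_a}/S_{\tilde\mu}$, with all expectations conditional on $(a,x)$. Then $q(0)=1$ and $q'=(\tilde\mu-\mu_a)q$ almost everywhere, so $|q'|\le Le^L$.

The first term of (1) has mean $E\{Tq(T)\}=m_{\lambda_a}+\int_0^1Seq'\,dt$. The second has mean $\int_0^1\tilde eSq(\mu_a-\tilde\mu)\,dt=-\int_0^1S\tilde eq'\,dt$. The bias is therefore $\int_0^1bq'\,dt$, where

$$
b(t)=S(t)\{e(t)-\tilde e(t)\}=S(t)\int_t^1\Big\{\exp\Big(-\int_t^u\lambda_a\Big)-\exp\Big(-\int_t^u\tilde\lambda\Big)\Big\}\,du .
$$

This function is bounded by 1 and has Lipschitz constant at most $c$. For $t\ge s$ we have $|b(t)|\le\|\tilde\lambda-\lambda_a\|_{[s,1]}$, which bounds the integral over $[s,1]$. For $t\le s$ we have $|q(t)-1|\le e^L\|\tilde\mu-\mu_a\|_{[0,s]}$, and

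$$
\int_0^sbq'\,dt=b(s)\{q(s)-1\}-\int_0^s(q-1)b'\,dt .
$$

This bounds the integral over $[0,s]$. ∎

### Proof of Theorem 2

Fix $a$ and consider $\hat\lambda_a$. The at-risk probability $y(t,x)=S_{\lambda_a}(t,x)S_{\mu_a}(t,x)$ is nonincreasing in $t$ and lies in $[e^{-2L},1]$. Define $\langle f,g\rangle=E\int_0^1(fgy)(t,X)\,dt$, where the expectation is over a new $X$. For a fixed $\tilde\lambda$, the variable (3) is bounded in absolute value by $2(1+L)$ and has mean $\langle h_l,\lambda_a-\tilde\lambda\rangle$.

Each possible iterate is determined by a sequence of at most $k_0$ indices. The pairs $(\tilde\lambda,h_l)$ that can occur therefore belong to a deterministic set of size at most $(N+1)^{k_0+1}$. By Hoeffding's inequality and the condition on $n$, all their scores are within $\varepsilon$ of their means with probability at least $1-\varepsilon/5$.

On this event, an update occurs only if $\langle h_l,\lambda_a-\tilde\lambda\rangle>\varepsilon$. Since $\langle h_l,h_l\rangle\le1$ and truncation moves the fit closer to $\lambda_a$, each update reduces $\langle\lambda_a-\tilde\lambda,\lambda_a-\tilde\lambda\rangle$ by more than $\varepsilon^2$. This quantity is initially at most $L^2$, so fewer than $k_0$ updates occur. At termination, therefore,

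$$
\langle h_l,\lambda_a-\hat\lambda_a\rangle\le3\varepsilon\qquad(l=1,\dots,N). \tag{A1}
$$

Fix $l$ and $x$. Write $J=[\sigma^l(x),1]$, and let $[s,t]$ be the interval defining $h_l(\cdot,x)$. For bounded $f$, with $F(u)=\int_s^uf$, integration by parts gives

$$
\int_s^tfy\,du=y(t)F(t)+\int_s^tF(u)\{-dy(u)\}. \tag{A2}
$$

In particular, the left side is at most $\|f\|_J$ in absolute value. If $f=h_l(\lambda^l-\hat\lambda_a)$, then $F(t)=\|\lambda^l-\hat\lambda_a\|_J$. In this case also $F(u)\ge0$ on $[s,t]$, since otherwise $[u,t]$ would give a larger integral than $[s,t]$. Applying (A2) to this $f$, and then to $h_l(\lambda_a-\lambda^l)$, yields

$$
\int_0^1h_l(\lambda_a-\hat\lambda_a)y\,du\ge e^{-2L}\|\lambda^l-\hat\lambda_a\|_J-\|\lambda^l-\lambda_a\|_J .
$$

Choose $l$ from the net so that $\sigma^l=\sigma$ and $\int\|\lambda^l-\lambda_a\|_{[\sigma,1]}\,d\nu\le\varepsilon$. Take expectations over $X$, and use (A1), the density bounds and the triangle inequality. This gives $\int\|\hat\lambda_a-\lambda_a\|_{[\sigma,1]}\,d\nu\le c\varepsilon$. The same argument applies to $\hat\mu_a$, because censoring events have the same at-risk probability. Hence $\mathcal E_\sigma\le c\varepsilon$ with probability at least $1-4\varepsilon/5$.

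Now condition on the first half of the sample. Lemma 1, with $s=\sigma(x)$, shows that for every rule $D$,

$$
\big|E[2W\,I\{A=D(X)\}]-V(D)\big|\le c\,\mathcal E_\sigma .
$$

Step 5 maximizes the empirical version of this expectation over $N$ fixed rules. By Hoeffding's inequality, with probability at least $1-\varepsilon/5$,

$$
V(\hat D)\ge\max_lV(\tilde D^l)-c(\mathcal E_\sigma+\varepsilon).
$$

For any $D\in\Pi$, choose $l$ with $\sigma^l=\sigma$ and $\nu(\sigma>0,\,D\ne D^l)\le\varepsilon$. Using $\tilde D^l$ in place of $D$ loses at most $\kappa\varepsilon$ in value on $\{\sigma>0\}$. It loses at most $\kappa\mathcal E_\sigma$ on $\{\sigma=0\}$, since $|m_{\hat\lambda_a}-m_{\lambda_a}|\le\|\hat\lambda_a-\lambda_a\|_{[0,1]}$. Thus

$$
\sup_{D\in\Pi}V(D)-V(\hat D)\le c(\mathcal E_\sigma+\varepsilon), \tag{A3}
$$

which completes the proof. ∎

### Two lemmas for the lower bound

A source is a nonempty set $\Theta$, each of whose members $\theta$ specifies a hazard and a measurable function $\phi_\theta:\mathcal X\to[0,1]$. A record from $\theta$ is a triple $O=(X,U,B)$ generated as follows. First draw $X\sim\nu$. Given $X$, let $U$ be a time with the specified hazard, truncated at 1, and let $B$ be an independent Bernoulli variable with mean $\phi_\theta(X)$.

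All priors below have finite support. Fix an integer $M\ge1$ and $\delta\in(0,1)$. Call a prior $Q$ on $\Theta$ decoupled if the following two laws are within $\delta$ in total variation: the law of $M$ conditionally independent records from one common $\theta\sim Q$, and the law of $M$ records from independent draws $\theta_1,\dots,\theta_M\sim Q$.

Write $v_Q(x)=\mathrm{var}_Q\{\phi_\theta(x)\}$. Let $\mathcal V(\Theta)$ be the set of finite convex combinations of the functions $v_Q$ with $Q$ decoupled. This set is nonempty because point masses are decoupled.

The first lemma localizes the complexity of a class, in the spirit of Talagrand (1987). Its proof combines the first-order condition for logarithmic optimality (Bell & Cover, 1980) with the conditioning argument of Montanari (2008) and Raghavendra & Tan (2012).

**Lemma A1.** *Let $\ell=\log(4L)$ and $\eta\in(0,1]$. For every source $\Theta$ there are $v\in\mathcal V(\Theta)$ and a partition of $\Theta$ into at most $\exp(8\ell^2M^2/\delta^2)$ cells such that*

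$$
\int_{\mathcal A}|\phi_\theta-\phi_{\theta'}|\,d\nu\le6\Big\{\int_{\mathcal A}(v+\eta)\,d\nu\Big\}^{1/2}
$$

*for every measurable $\mathcal A\subset\mathcal X$ and all $\theta,\theta'$ in the same cell.*

*Proof.* Put $s=\eta^2/2$. Choose $v\in\mathcal V(\Theta)$ such that $\int\log(v+\eta)\,d\nu$ is within $s/2$ of its supremum. For $u\in\mathcal V(\Theta)$, let $z=(u-v)/(v+\eta)$, so that $z>-1$ and $|z|\le1/\eta$. Compare $v$ with $(1-s)v+su$, and use $\log(1+w)\ge w-w^2$ for $w\ge-1/2$, to obtain

$$
s/2\ge\int\log(1+sz)\,d\nu\ge s\int z\,d\nu-s/2 .
$$

Hence $\int z\,d\nu\le1$, and

$$
\int\frac{u}{v+\eta}\,d\nu\le2\qquad\text{for all }u\in\mathcal V(\Theta). \tag{A4}
$$

Define $\|f\|_v^2=\int f^2/(v+\eta)\,d\nu$. Suppose that a finite set $\Theta^*\subset\Theta$ has $\log|\Theta^*|\ge8\ell^2M^2/\delta^2$, and that $\|\phi_\theta-\phi_{\theta'}\|_v>3$ for all distinct $\theta,\theta'\in\Theta^*$. We construct a decoupled prior that contradicts (A4).

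Let $\theta$ be uniform on $\Theta^*$, and let $O_1,O_2,\dots$ be conditionally independent records from $\theta$. Write $\mathcal I$ for mutual information, and put $a_j=\mathcal I(\theta;O_{j+1}\mid O_1,\dots,O_j)$. Consider the product of $\nu$, the equal mixture of Lebesgue measure on $[0,1)$ and a unit mass at 1, and a fair coin. Every record has density at most $4L$ with respect to this probability measure, so $a_0\le\ell$. Conditional independence, exchangeability and the chain rule give

$$
\mathcal I(O_{j+i+1};\,O_{j+1},\dots,O_{j+i}\mid O_1,\dots,O_j)=a_j-a_{j+i}.
$$

In particular, $0\le a_j\le\ell$ for all $j$.

Let $Q_j$ be the posterior after $j$ records. Let $\mathrm{KL}_j$ be the Kullback–Leibler divergence of the law of $M$ records with a common $\theta\sim Q_j$ from the product of its marginals. The chain rule and a telescoping sum give, for every $k\ge1$,

$$
\sum_{j=0}^{k-1}E(\mathrm{KL}_j)=\sum_{i=0}^{M-1}\sum_{j=0}^{k-1}(a_j-a_{j+i})\le\sum_{i=0}^{M-1}i\ell\le\ell M^2/2 .
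$$

Taking $k=\lceil\ell M^2/\delta^2\rceil$, we find $j\le\ell M^2/\delta^2$ with $E(\mathrm{KL}_j)\le\delta^2/2$. By Markov's inequality, $\mathrm{KL}_j\le2\delta^2$ with probability at least $3/4$. On this event $Q_j$ is decoupled, by Pinsker's inequality.

Fano's inequality, applied to the posterior mode, gives

$$
E\Big\{\max_\theta Q_j(\theta)\Big\}\le\frac{j\ell+\log2}{\log|\Theta^*|}\le\frac14 .
$$

Thus $\max_\theta Q_j(\theta)\le1/2$ with probability at least $1/2$. Some realization $Q$ of $Q_j$ has both properties. Two independent draws $\theta,\theta'$ from $Q$ differ with probability at least $1/2$, so

$$
\int\frac{v_Q}{v+\eta}\,d\nu=\frac12E\|\phi_\theta-\phi_{\theta'}\|_v^2\ge\frac94,
$$

contrary to (A4).

A maximal set with pairwise distances greater than 3 therefore has at most $\exp(8\ell^2M^2/\delta^2)$ members. Assigning each $\theta$ to a nearest member gives cells of diameter at most 6. The Cauchy–Schwarz inequality completes the proof. ∎

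For an integer $K\ge2$, let $J_k=((k-1)/K,\,k/K]$ $(k=1,\dots,K)$. We use three kinds of source.

The failure source $\Theta^T_k$ $(k=1,\dots,K-1)$ consists of the hazards $\theta=\lambda I(t\in J_k)$ with $\lambda\in\mathcal F$, and has $\phi_\theta=m_\theta$. The censoring source $\Theta^C_j$ $(j=1,\dots,K-1)$ consists of the hazards $\theta=\mu I(t\in J_j)$ with $\mu\in\mathcal G$, and has $\phi_\theta=S_\theta(1,\cdot)$. The rule source $\Theta^C_0$ consists of the rules $D\in\Pi$, each with zero hazard and with $\phi_D=I(D=1)$. By Assumption 1, the hazards of the failure sources belong to $\mathcal F$, and those of the other sources belong to $\mathcal G$.

The next lemma adapts the mixture argument of Robins & Ritov (1997) to classes on which no perturbations can be prescribed. Only the covariate density is modified.

**Lemma A2.** *Let $M\ge6(n+1)+18\log(1/\delta)$ and $0\le j<k\le K-1$. For all $u\in\mathcal V(\Theta^T_k)$ and $v\in\mathcal V(\Theta^C_j)$,*

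$$
\int uv\,d\nu\le\frac2\rho(r_n+8\delta),\qquad\rho=\min\Big(\frac13,\frac{\kappa-1}{\kappa+1}\Big).
$$

*Proof.* By bilinearity, it suffices to take $u=v_Q$ and $v=v_{Q'}$ for decoupled priors $Q$ and $Q'$. Fix a learning method $\hat D$.

Draw $\theta_1,\theta_{-1}\sim Q$ and $\theta'\sim Q'$ independently. An extended record consists of $X\sim\nu$ and three pairs $(U_1,B_1)$, $(U_{-1},B_{-1})$ and $(U',B')$, generated independently at $X$ from these three parameters. We compare two infinite sequences of extended records. In the common experiment the parameters are drawn once, and in the fresh experiment they are drawn anew for each record.

In either experiment, the three sequences of pairs are independent given the covariates. Total variation is subadditive over products, and the covariates have the same law in both experiments. The laws of the first $M$ extended records are therefore within $3\delta$.

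Let $\bar m(x)=E_Q\{\phi_\theta(x)\}$ and $\xi=B_1-\bar m(X)$. We define a sign $\omega$, a variable $\zeta$ and a comparison treatment $a^*$ in two cases. If $j\ge1$, let $\omega$ be an independent fair sign, drawn once, and put

$$
\zeta=\frac{E_{Q'}\{\phi_{\theta'}(x)^2\}}{E_{Q'}\{\phi_{\theta'}(x)\}}\bigg|_{x=X}-B',\qquad a^*=\omega .
$$

If $j=0$, put $\omega=1$ and

$$
\zeta=B'-E_{Q'}\{\phi_{\theta'}(x)\}\big|_{x=X},\qquad a^*=2B'-1 .
$$

In both cases $|\xi|\le1$ and $|\zeta|\le1$. Using independent uniform variables, retain each extended record with probability $(1+\omega\rho\xi\zeta)/2$, which is at least $1/3$.

Turn each of the first $n$ retained records into a trial subject by drawing $A$ with a fair coin and setting $T=U_A$ and $C=U'$. Apply the learning method to the resulting values of $(X,A,Y,\Delta)$. On the next retained record, compute the loss

$$
Z=U_{a^*}-U_{\hat D(X)}\in[-1,1].
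$$

By Hoeffding's inequality, at least $n+1$ of the first $M$ records are retained with probability at least $1-e^{-M/18}\ge1-\delta$. The two experiments can thus be coupled so that their losses agree with probability at least $1-4\delta$. Hence

$$
E_{\rm common}(Z)\ge E_{\rm fresh}(Z)-8\delta. \tag{A5}
$$

*The common experiment.* Condition on $\omega$ and the parameters. The retained records are independent and identically distributed. Their covariate density is proportional to a function with values in $[1-\rho,1+\rho]$, and so lies in $[1/\kappa,\kappa]$. Given $X$, retention depends on the record only through its Bernoulli variables, which are independent of the times. The conditional law of the times is therefore unchanged.

The subjects consequently form a sample from a member of $\mathcal M(\mathcal F,\mathcal G)$. The treatment $a^*$ is assigned by a rule in $\Pi$, namely the constant $\omega$ if $j\ge1$ and the rule $\theta'$ if $j=0$. It follows that $E_{\rm common}(Z)$ is at most the worst-case expected regret of $\hat D$.

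*The fresh experiment.* Let $E_0$ denote expectation for one extended record before retention. Given $X$, its three pairs are independent, and

$$
E_0(\xi\mid X)=0,\qquad E_0(\xi U_1\mid X)=u(X),\qquad E_0(U_a\mid X)=\bar m(X).
$$

Given $\omega$, the retained records are therefore independent, with density $1+\omega\rho\xi\zeta$ relative to the law before retention. Their covariates have law $\nu$.

Suppose first that $j\ge1$. Since $\phi_{\theta'}(X)$ is both the mean of $B'$ and the probability that $U'=1$ under $\theta'$, the definition of $\zeta$ gives

$$
E_0\{\zeta I(U'=1)\mid X=x\}=0,\qquad E_0(\zeta\mid X=x)=\frac{v(x)}{E_{Q'}\{\phi_{\theta'}(x)\}}\ge v(x). \tag{A6}
$$

We claim that $E_0\{\xi\zeta\,\psi(X,A,Y,\Delta)\}=0$ for every bounded measurable $\psi$. On $\{U'<1\}$, censoring occurs in $J_j$, before any failure can occur in $J_k$, so $(Y,\Delta)=(U',0)$ almost surely. This part of the expectation vanishes because $E_0(\xi\mid X)=0$. On $\{U'=1\}$ we have $(Y,\Delta)=(U_A,1)$, and this part vanishes by (A6).

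Thus the law of the training data, and hence of $\hat D$, does not depend on $\omega$. Put $g(x)=\rho\,u(x)E_0(\zeta\mid X=x)$. In a retained record, the conditional means of $U_1$ and $U_{-1}$ are $\bar m+\omega g$ and $\bar m$. Therefore

$$
E_{\rm fresh}(Z)=\frac12\sum_{\omega=\pm1}\omega\int g(x)\big[I(\omega=1)-\mathrm{pr}\{\hat D(x)=1\}\big]\,d\nu(x)=\frac12\int g\,d\nu\ge\frac\rho2\int uv\,d\nu .
$$

Suppose next that $j=0$. Then $E_0(\zeta\mid X)=0$, so both $U_1$ and $U_{-1}$ have conditional mean $\bar m$ in a retained record. The test record is independent of the training data, so $U_{\hat D(X)}$ has mean $\int\bar m\,d\nu$. On the other hand, $U_{a^*}=B'U_1+(1-B')U_{-1}$ and $E_0(\zeta B'\mid X)=v(X)$. The conditional mean of $U_{a^*}$ in a retained record is therefore $\bar m+\rho uv$, and $E_{\rm fresh}(Z)=\rho\int uv\,d\nu$.

In both cases, (A5) shows that the worst-case expected regret of $\hat D$ is at least $(\rho/2)\int uv\,d\nu-8\delta$. Taking the infimum over $\hat D$ proves the lemma. ∎

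### Proof of Theorem 3

Set

$$
\delta=r,\qquad M=\lceil6(n+1)+18\log(1/r)\rceil,\qquad K=\lceil r^{-1/9}\rceil,\qquad\eta=K^{-4}.
$$

Then $K\ge2$ and $r\le2^9K^{-9}$. Apply Lemma A1 to each source, obtaining partitions and functions $u_k\in\mathcal V(\Theta^T_k)$ and $v_j\in\mathcal V(\Theta^C_j)$. Since $r_n\le r$, Lemma A2 gives

$$
\int u_kv_j\,d\nu\le cK^{-9}\qquad(0\le j<k\le K-1). \tag{A7}
$$

Let $\iota(x)$ be the least $j\in\{0,\dots,K-1\}$ with $v_j(x)>\eta$, and let $\iota(x)=K$ if there is none. Define $\sigma=\iota/K$. On $\{\iota>j\}$ we have $v_j\le\eta$. On $\{\iota<k\}$ we have $\sum_{j<k}v_j>\eta$, so (A7) implies

$$
\int_{\{\iota<k\}}u_k\,d\nu\le\eta^{-1}\sum_{j<k}\int u_kv_j\,d\nu\le cK^{-4}.
$$

By Lemma A1, two members of the same cell therefore satisfy

$$
\int_{\{\iota>j\}}|\phi_\theta-\phi_{\theta'}|\,d\nu\le cK^{-2}\ \text{ in }\Theta^C_j,\qquad\int_{\{\iota<k\}}|\phi_\theta-\phi_{\theta'}|\,d\nu\le cK^{-2}\ \text{ in }\Theta^T_k. \tag{A8}
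$$

A triple $(\lambda,\mu,D)$ determines one member of each of the $2K-1$ sources. Partition $\mathcal F\times\mathcal G\times\Pi$ according to the cells containing these members. The logarithm of the number of parts is at most

$$
16K\ell^2M^2r^{-2}\le c\,n^2r^{-3}.
$$

It remains to bound the diameter of each part. Take two triples $(\lambda,\mu,D)$ and $(\lambda',\mu',D')$ in the same part. Let $g_j(x)$ and $f_k(x)$ be the absolute differences of their functions $\phi$ in $\Theta^C_j$ and $\Theta^T_k$, respectively. The rule term in (2) equals $\int_{\{\iota>0\}}g_0\,d\nu$, which is at most $cK^{-2}$.

In a censoring source, $\phi=\exp(-\int_{J_j}\mu)$, so

$$
\Big|\int_{J_j}(\mu-\mu')\Big|\le e^Lg_j .
$$

In a failure source, the survival function is 1 before $J_k$, at least $1-L/K$ on $J_k$, and constant afterwards. Hence

$$
0\le\frac kK+\Big(1-\frac kK\Big)\exp\Big(-\int_{J_k}\lambda\Big)-\phi\le\frac L{K^2},
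$$

which gives

$$
\Big|\int_{J_k}(\lambda-\lambda')\Big|\le\frac{e^LK}{K-k}\Big(f_k+\frac L{K^2}\Big).
$$

Any interval consists of complete intervals $J_k$ and at most two partial ones. A single complete or partial interval contributes at most $L/K$ to the integral of a difference of hazards. We use this bound for the two partial intervals, and also for $J_\iota$ in the case of censoring and $J_K$ in the case of failure. Then

$$
\|\mu-\mu'\|_{[0,\sigma]}\le\frac{3L}K+e^L\sum_{j=1}^{K-1}I(\iota>j)\,g_j,
$$

$$
\|\lambda-\lambda'\|_{[\sigma,1]}\le\frac{3L}K+e^L\sum_{k=1}^{K-1}\frac K{K-k}\,I(\iota<k)\Big(f_k+\frac L{K^2}\Big).
$$

Integrating and applying (A8), we find that each part has $d_\sigma$-diameter at most $cK^{-1}\log K\le c\,r^{1/10}$. ∎

### Proof of Theorem 1

Suppose that (a) holds. By Theorem 3, $H(\varepsilon)<\infty$ for every $\varepsilon>0$. For each $i\ge1$, choose a switching time $\sigma_i$ and a finite partition of $\mathcal F\times\mathcal G\times\Pi$ into sets of $d_{\sigma_i}$-diameter at most $2^{-i}$. Put $\sigma=\limsup_i\sigma_i$.

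For $p\le q$, let $\bar\sigma$ and $\underline\sigma$ be the pointwise maximum and minimum of $\sigma_p,\dots,\sigma_q$. Enlarging an interval $J$ by length $s$ increases the norm $\|\cdot\|_J$ of a difference of hazards by at most $Ls$. Consequently,

$$
d_\sigma\le\sum_{i=p}^qd_{\sigma_i}+\int\big\{L(\sigma-\bar\sigma)_++L(\underline\sigma-\sigma)_++I(\sigma>0,\ \bar\sigma=0)\big\}\,d\nu .
$$

Since $\inf_{i\ge p}\sigma_i\le\sigma\le\sup_{i\ge p}\sigma_i$, the integral tends to zero as $q\to\infty$, by dominated convergence. For large $q$, the common refinement of partitions $p,\dots,q$ is therefore a finite partition into sets of $d_\sigma$-diameter at most $2^{2-p}$. As $p$ is arbitrary, (b) follows.

If (b) holds, apply Theorem 2 with finite $\varepsilon_n$-nets for this $\sigma$, letting $\varepsilon_n\to0$ slowly enough to meet the sample size condition. Both $\mathcal E_\sigma$ and the regret are bounded, so (c) and (d) follow. Clearly (d) implies (a).

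Finally, suppose that (c) holds. Compute the given estimators on the first half of the sample, and carry out Steps 3–5 with a finite $\varepsilon$-net of $\Pi$ on $\{\sigma>0\}$. The proof of (A3) applies to any estimated hazards. It gives $\limsup_nr_n\le c\varepsilon$ for every $\varepsilon>0$. Also $r_n\ge0$, as is seen by taking $\lambda_1=\lambda_{-1}$. This proves (a). ∎

### Proof of Corollary 1

For (i), take $\varepsilon=c\,r^{1/10}$ as in Theorem 3. There is nothing to prove if $\varepsilon\ge1$. Otherwise there is a net with $\log N\le c\,n^2r^{-3}$, and Theorem 2 applies.

For (ii), Theorem 3 shows that $r_n=O(n^{-\gamma})$ implies $H(\varepsilon)=O(\varepsilon^{-30-20/\gamma})$. Conversely, Theorem 2 shows that $H(\varepsilon)=O(\varepsilon^{-p})$ with $p>0$ implies $r_n=O(n^{-1/(p+4)})$.

For (iii), necessity is immediate. For sufficiency, concatenate the finite nets of the models, each with its own switching time. Theorem 2 applies whichever model contains the true distribution.

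For (iv), necessity follows from Theorem 3 with $\kappa=2$, because its constants do not depend on $\nu$. For sufficiency, fix $\varepsilon$, and choose a sample size $n_0$ for which Theorem 2 applies to every finitely supported $\nu$. To treat a new patient with covariate $X_0$, let $\nu$ be the empirical distribution of $X_0,X_1,\dots,X_n$. Draw $n_0$ indices independently and uniformly from $\{0,\dots,n\}$. If they are distinct and nonzero, apply the method in §2 to those subjects, with a list chosen as a function of $\nu$, and evaluate the resulting rule at $X_0$. Otherwise assign treatment 1.

Except on an event of probability at most $n_0^2/n$, this procedure can be coupled with an ideal one that receives $n_0$ fresh subjects with covariate law $\nu$. Given $\nu$, the ideal rule is independent of $X_0$, and $X_0\sim\nu$ by exchangeability. For each $D\in\Pi$, Theorem 2 therefore bounds its conditional expected shortfall relative to $D$ by $c\varepsilon$. Averaging over $\nu$ shows that the actual procedure has expected regret at most $c\varepsilon+n_0^2/n$ under every covariate distribution. Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
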